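# How far can CVaR successive rejects be improved? The exact gain for light-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** CVaR successive rejects (CVaR-SR) seeks the bandit arm with the lowest Conditional Value-at-Risk, given a fixed budget. Its error probability decays exponentially on every light-tailed instance. We determine the largest factor by which another algorithm can increase the error exponent on some instance while decreasing it on none. For $K$ arms and level $\alpha\in(0,1)$, the supremum of these factors is exactly

$$\Gamma=K\sum_{i=2}^K\frac1i-\frac{K(K-2)(1-\alpha)}{3+(K-3)(1-\alpha)}.$$

Thus CVaR-SR is admissible for two arms, can be beaten by a factor approaching $3/2+\alpha$ for three arms, and by a factor $K\log K+O(K)$ in general. For the expected-value criterion, the corresponding factor is only $O(\log K)$. We also show that no algorithm improves on CVaR-SR by a fixed factor on all instances.

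## 1 Introduction

A decision maker who fears rare, large losses may prefer to rank portfolios by Conditional Value-at-Risk (CVaR), the average loss over the worst $1-\alpha$ fraction of outcomes. When the losses can only be sampled, choosing a portfolio becomes a best arm identification problem. Prashanth, Jagannathan and Kolla [15] treat this problem by running successive rejects [2] on empirical CVaRs. Their algorithm, CVaR-SR, needs no knowledge of the tails. For light-tailed arms, they bound its error probability by a term that is exponentially small in the budget. They give no lower bound.

In this paper, we ask how much better one can do. No uniform improvement is possible (Proposition 2), so we compare algorithms instance by instance. An algorithm that is never worse than CVaR-SR is never more than $\Gamma$ times better in error exponent (Theorem 1). We also construct never-worse algorithms whose gain approaches $\Gamma$ (Theorem 2). The two results match for every $K$ and every $\alpha$.

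The gain comes from an asymmetry of CVaR. A fraction $1-\alpha$ of a sample can prove that its empirical CVaR is large, whatever the other observations turn out to be. The sample mean has no such property, and we show that it allows a much smaller gain when there are many arms (Proposition 3).

### 1.1 Related Work

For CVaR arms, Kagrecha, Nair and Jagannathan [12] prove two-armed fixed-budget lower bounds, and rule out exponential decay for consistent algorithms when the best arm has a regularly varying tail. Agrawal, Koolen and Juneja [1] solve the fixed-confidence problem under a known moment bound. The asymmetry of CVaR underlies the one-sided confidence bounds in [18].

For means, Carpentier and Locatelli [4] show that the logarithmic factor in successive rejects is needed up to constants. Degenne [7] and Goldberger [10] give related lower bounds, and Khair and Komiyama [14] optimize the phase lengths for Gaussian arms. Barrier, Garivier and Stoltz [3] analyze successive rejects in nonparametric models, with upper and lower bounds that do not match. The error exponent of successive rejects is studied in [11, 19, 20], and Proposition 1 adapts those analyses to CVaR.

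Closest to our question is the work on admissibility prompted by Qin [16]. Uniform sampling is admissible for two Bernoulli arms [19], and inadmissible for three or more Gaussian arms [11]. Wang, Tzeng and Proutiere [20] give algorithms with better guarantees than successive rejects for bounded rewards. These results concern means, and they do not determine the largest possible gain.

We use change of measure as in [13]. Hiding a little mass far away is a standard device, used for selection problems in [9, 12]. The proof of Proposition 2 uses widely separated scales, as in [10].

Section 2 sets up the problem. Section 3 states the lower bounds, and Section 4 gives the matching algorithm. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

Write $\beta=1-\alpha$. The CVaR of a law $P$ with quantile function $F^{-1}$ is

$$c(P)=\frac1\beta\int_\alpha^1F^{-1}(s)\,ds=\min_v\Big\{v+\frac1\beta\,\mathbb E_P(X-v)^+\Big\}.\tag{1}$$

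The minimum is attained at the Value-at-Risk $v(P)=F^{-1}(\alpha)\le c(P)$; see [17]. By (1), $c$ is concave in $P$ and Lipschitz in the Wasserstein distance $W_1$. Also,

$$c(P)\ge\mathbb E[X\mid G]\quad\text{for every event $G$ with }\mathbb P(G)\ge\beta.\tag{2}$$

Let $\mathcal L$ be the class of laws satisfying the two assumptions of [15]:

**(C1)** The distribution function is continuous and strictly increasing on $\mathbb R$.

**(LT)** The moment generating function is finite near zero.

An *instance* is a tuple $\nu=(P_1,\dots,P_K)\in\mathcal L^K$, with $K\ge2$, that has a unique arm $i^*$ of lowest CVaR. Each arm carries an infinite i.i.d. sequence of samples. We write $\hat c_i(m)$ for the CVaR of the empirical law of the first $m$ samples of arm $i$, whether or not they have been drawn.

Given a budget $n$, an algorithm $\pi$ makes at most $n$ adaptive, possibly randomized, pulls and returns an arm. Its *error exponent* is

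$$\mathcal E_\pi(\nu)=\liminf_{n\to\infty}-\frac1n\log\mathbb P_\nu(\pi\text{ does not return }i^*).$$

Put

$$\ell=\overline{\log}K=\frac12+\sum_{i=2}^K\frac1i,\qquad N=\frac{n-K}{\ell},\qquad m_k=\lceil N/k\rceil .$$

CVaR-SR runs through phases $k=K,K-1,\dots,2$. In phase $k$ it brings each of the $k$ surviving arms to $m_k$ samples. It then removes the *worst survivor*, the one with the largest $\hat c_i(m_k)$. This takes $m_2+\sum_{k=2}^Km_k\le n$ pulls.

**Definition.** An algorithm $\pi$ is *never worse* than CVaR-SR if $\mathcal E_\pi(\nu)\ge\mathcal E_{\rm SR}(\nu)$ on every instance $\nu$.

To compute $\mathcal E_{\rm SR}$, define

$$I_P^+(t)=\inf_{R:\,c(R)\ge t}\mathrm{KL}(R\|P),\qquad I_P^-(t)=\inf_{R:\,c(R)\le t}\mathrm{KL}(R\|P),$$

and abbreviate $I^\pm_{P_i}$ to $I_i^\pm$. For sets $S\ni i^*$ of at least two arms, let

$$D_S=\inf_t\Big\{I_{i^*}^+(t)+\sum_{i\in S\setminus\{i^*\}}I_i^-(t)\Big\},\qquad V=\min_S\frac{D_S}{|S|}.$$

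**Proposition 1 (*Error exponent of CVaR-SR*).** On every instance, $\mathcal E_{\rm SR}=V/\ell\in(0,\infty)$.

The estimator in [15] omits the fractional order statistic from the empirical CVaR. The proof shows that this does not change the exponent.

## 3 Improving CVaR-SR: Lower bounds

Set

$$y_0=\frac1{3+(K-3)\beta},\qquad\gamma=\ell-\frac12-(K-2)\beta y_0,\qquad\Gamma=K\gamma.$$

This is the constant in the abstract. Note that $\beta y_0<1/K$, and hence $\gamma\ge1/2$.

**Theorem 1 (*Limit on the gain*).** If $\pi$ is never worse than CVaR-SR, then on every instance $\nu$,

$$\mathcal E_\pi(\nu)\le\Gamma\,\mathcal E_{\rm SR}(\nu).$$

**Remark 1.** For $K=2$ we have $\Gamma=1$. An algorithm that beats CVaR-SR on one two-armed instance must therefore lose on another.

**Remark 2.** The formula describes a division of the budget, which equals $\ell$ in units of $N$. The apparent winner needs $1/2$. Dismissing $K-2$ further arms needs $(K-2)\beta y_0$. This leaves $\gamma$ for one arm that CVaR-SR might have discarded after $1/K$.

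**Proposition 2 (*No uniform gain*).** If $\mathcal E_\pi\ge\rho\,\mathcal E_{\rm SR}$ on every instance, then $\rho\le1$.

**Proposition 3 (*The expected-value case*).** Replace CVaR by the mean, both in the definition of an instance and in successive rejects. Then every algorithm that is never worse than successive rejects satisfies $\mathcal E_\pi\le(1+\ell)\,\mathcal E_{\rm SR}$ on every instance.

**Remark 3.** With ten arms and $\alpha=0.95$, we have $\Gamma\approx18.1$, whereas $1+\ell<3.5$.

## 4 Improving CVaR-SR: A matching algorithm

Let $K\ge3$, so that $1/K\le y_0\le1/3$. Choose $\xi\in(0,1/12]$ so small that $y=y_0+2\xi$ satisfies $\beta y<1/K$. Let $h$ be the binary entropy function, put $\Lambda=\beta y\alpha^2/2$, and choose $\tau$ with

$$0<\tau\le\min\{\xi,\alpha/2\},\qquad Kh(\tau)\le\xi\Lambda.\tag{3}$$

Let $u=\lceil\beta yN\rceil$ and $u_0=\lceil y_0N\rceil$. For large $n$, we have $u\le m_K\le u_0\le m_3$. Call an arm *low at $m$* if at least $(1-\tau)m$ of its first $m$ samples are at most $1$.

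---

**Algorithm 1: Protected CVaR-SR**

1. Pull every arm $u$ times. Label the arms by increasing sample median, and put $O=\{3,\dots,K\}$. The *screening test* is passed if every arm is low at $u$, and every arm in $O$ has sample mean at least $1$ and at least $(1-\tau)u$ nonnegative samples. If the test fails, go to line 5.
2. For $k=K,\dots,2$: bring arm 2 to $m_k$ samples. If $\hat c_2(m_k)>0$, go to line 5. Otherwise, declare arm 2 *protected in phase $k$*.
3. For $k=K,\dots,3$: bring arm 1 to $\min\{m_k,u_0\}$ samples. If it is not low there, go to line 5. If it is low and $m_k\ge u_0$, go to line 4. Otherwise, declare arm 1 protected in phase $k$.
4. Spend all remaining pulls on arm 1. Return whichever of arms 1 and 2 has the lower empirical CVaR, and stop.
5. Run CVaR-SR, reusing the samples already drawn, with one change. In a phase $k\ge3$ whose worst survivor is protected, remove the worst survivor in $O$ instead.

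---

The budget is respected. In line 4, arm 1 ends with $n-m_2-(K-2)u\ge m_2$ samples. If line 5 is reached, an arm has been taken beyond $m_k$ samples only if it is protected in phases $K,\dots,k$. It then survives those phases, so line 5 needs its samples anyway.

**Theorem 2 (*The limit is sharp*).** Algorithm 1, denoted $\pi_\xi$, is never worse than CVaR-SR, and

$$\sup_\nu\frac{\mathcal E_{\pi_\xi}(\nu)}{\mathcal E_{\rm SR}(\nu)}\ge\Gamma-2\xi\beta K(K-2).$$

Consequently, for all $K\ge2$ and $\alpha\in(0,1)$,

$$\sup_{\pi\text{ never worse}}\ \sup_\nu\ \frac{\mathcal E_\pi(\nu)}{\mathcal E_{\rm SR}(\nu)}=\Gamma.$$

**Remark 4.** The algorithm is an extremal construction. The thresholds $0$ and $1$ select the instances on which it gains, while the never-worse guarantee holds on all instances.

## 5 Proofs

The *rate* of a sequence of events $G_n$ is $\liminf-N^{-1}\log\mathbb P(G_n)$. Thus the error of $\pi$ has rate $\ell\mathcal E_\pi$. A union of boundedly many events has the smallest of their rates, so we may fix the phase and the set of survivors when bounding an error event. We write $\mathrm{kl}$ for the Bernoulli divergence.

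We put $J_i=D_{\{i^*,i\}}$. Since $I^+$ is nondecreasing and $I^-$ is nonincreasing,

$$D_S\ge J_i\ge\min\{I_{i^*}^+(t),I_i^-(t)\}\quad\text{for all $t$ and all }i\in S\setminus\{i^*\}.\tag{4}$$

### 5.1 Auxiliary results

**Lemma 1 (*CVaR concentration*).** Let $P\in\mathcal L$.

(a) For all $\lambda>0$ and all $t,v$,

$$\lambda\beta(t-v)-\log\mathbb E_Pe^{\lambda(X-v)^+}\le I^+(t)\le\beta\log\frac1{P(X\ge t)},\qquad I^-(t)\le\log\frac1{P(X\le t)}.$$

If $P(X>t)\ge\beta$, then $I^-(t)\ge\mathrm{kl}(\beta,P(X>t))$.

(b) Both functions are finite and continuous. Further, $I^+(t)>0$ exactly when $t>c(P)$, and $I^-(t)>0$ exactly when $t<c(P)$. The infima defining them are unchanged if we require $R\in\mathcal L$ and a strict inequality.

(c) $\mathbb P(\hat c(m)\ge t)\le e^{-mI^+(t)}$ and $\mathbb P(\hat c(m)\le t)\le e^{-mI^-(t)+o(m)}$.

*Proof.* (a) If $c(R)\ge t$, then $\mathbb E_R(X-v)^+\ge\beta(t-v)$. The first bound follows from the Donsker–Varadhan inequality $\mathrm{KL}(R\|P)\ge\mathbb E_Rf-\log\mathbb E_Pe^f$. For the upper bounds, take $R=\beta P(\cdot\mid X\ge t)+\alpha P$ and $R=P(\cdot\mid X\le t)$. Finally, $c(R)\le t$ forces $R(X>t)\le\beta$, and data processing gives the last bound.

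(b) The function $I^+$ is finite by (a) and convex because $c$ is concave, so it is continuous. It is positive for $t>c(P)$ by (a), with $v=v(P)$ and small $\lambda$.

Fatou's lemma, applied to quantile functions, shows that $c$ is weakly lower semicontinuous. Sublevel sets of $\mathrm{KL}(\cdot\|P)$ are weakly compact. Hence the infimum defining $I^-$ is attained, is positive for $t<c(P)$, and is right-continuous in $t$.

For left-continuity, note that a minimizer $R$ is atomless. Conditioning it to lie below its $(1-s)$-quantile strictly lowers its CVaR, and changes its divergence by $o(1)$ as $s\to0$. Taking $R=P$ shows that $I^\pm$ vanish where claimed.

If $\mathrm{KL}(R\|P)<\infty$, then $R$ has a finite first moment by (LT) and the Donsker–Varadhan inequality. Clip $dR/dP$ to $[1/A,A]$ and normalize. The resulting laws lie in $\mathcal L$. By dominated convergence, their divergences and CVaRs tend to those of $R$ as $A\to\infty$. Continuity of $I^\pm$ now gives the last assertion.

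(c) The set $\{R:c(R)\le t\}$ is weakly closed, so the second bound is the upper bound in Sanov's theorem [8, Theorem 6.2.10].

For the first bound, we use Csiszár's argument [5]. Let $G=\{\hat c(m)\ge t\}$, and let $R$ be the law of $X_1$ given $G$. By symmetry, $R$ is the conditional expectation of the empirical law. Averaging the expression in (1) for each $v$ gives $c(R)\ge t$. Therefore

$$-\log\mathbb P(G)=\mathrm{KL}\big(P^m(\cdot\mid G)\,\|\,P^m\big)\ge m\,\mathrm{KL}(R\|P)\ge mI^+(t).\qquad\blacksquare$$

**Lemma 2 (*Comparing arms*).** Let $U$ be a set of arms not containing $j$. Let $n_i=x_iN+O(1)$ with $x_i>0$, and let $t_0\in[-\infty,\infty)$. The event that $\hat c_j(n_j)\ge t_0$ and $\hat c_j(n_j)\ge\hat c_i(n_i)$ for all $i\in U$ has rate at least

$$\inf_{t\ge t_0}\Big\{x_jI_j^+(t)+\sum_{i\in U}x_iI_i^-(t)\Big\}.$$

*Proof.* As in [3], place a fine grid on a compact interval containing all the arms' CVaRs, and also $t_0$ if it is finite. The part of the event with $\hat c_j(n_j)\in[t,t')$ has rate at least $x_jI_j^+(t)+\sum_ix_iI_i^-(t')$. Below the interval $I_j^+$ vanishes, and above it every $I_i^-$ vanishes. Let the mesh tend to zero and use uniform continuity. ∎

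For $Q\in\mathcal L$ and $\theta\in(0,1)$, write

$$Q^{\theta,M}=\theta Q+(1-\theta)\,\mathcal N(M,1).$$

This law lies in $\mathcal L$, and $\mathrm{KL}(Q\|Q^{\theta,M})\le\log(1/\theta)$.

**Lemma 3 (*Hidden mass*).**

(a) For $P=Q^{\theta,M}$ and every $t$, $\liminf_{M\to\infty}I_P^-(t)\ge\log(1/\theta)$. Also, $I_P^-(-A)\to\infty$ as $A\to\infty$, uniformly in $M\ge0$.

(b) For $P=Q^{\theta,-M}$ with $\theta<\beta$ and every $t$, $\liminf_{M\to\infty}I_P^+(t)\ge\mathrm{kl}(\beta,\theta)$. Also, $I_P^+(A)\to\infty$ as $A\to\infty$, uniformly in $M\ge0$.

In particular, $c(P)\to\infty$ in (a) and $c(P)\to-\infty$ in (b).

*Proof.* The uniform statements follow from Lemma 1(a), taking $v=0$ and a fixed small $\lambda$ in case (b).

(a) Suppose $c(R)\le t$ and $\mathrm{KL}(R\|P)\le\log(1/\theta)$. For a large $A$ independent of $M$ and $R$, data processing gives $R(X\le-A)<\alpha$. Hence $-A\le v(R)\le t$, and (1) gives $\mathbb E_R(X-t)^+\le\beta(t+A)$.

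It follows that $R(X>M/2)\to0$ uniformly over such $R$, while $P(X>M/2)\to1-\theta$. Data processing gives the claim.

(b) Apply Lemma 1(a) with $v=-w/\lambda$, where $w>0$. Letting $M\to\infty$ and then $\lambda\to0$ gives the lower bound $\beta w-\log(\theta e^w+1-\theta)$. Its supremum over $w$ is $\mathrm{kl}(\beta,\theta)$. ∎

We also recall the change-of-measure inequality [13, Lemma 1]. Let $T_i$ be the number of pulls of arm $i$. For instances $\nu=(P_i)$ and $\nu'=(Q_i)$, and any event $G$ determined by the run,

$$\sum_i\mathbb E_{\nu'}[T_i]\,\mathrm{KL}(Q_i\|P_i)\ge\mathrm{kl}\big(\mathbb P_{\nu'}(G),\mathbb P_\nu(G)\big)\ge\mathbb P_{\nu'}(G)\log\frac1{\mathbb P_\nu(G)}-\log2.$$

An *allocation at $\nu'$* is a subsequential limit $x$ of $(\mathbb E_{\nu'}T_i/N)_i$. It satisfies $\sum_ix_i\le\ell$. If $\mathcal E_\pi(\nu')>0$ and the two instances have different best arms, then taking $G$ to be the event that the best arm of $\nu'$ is returned gives

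$$\ell\,\mathcal E_\pi(\nu)\le\sum_ix_i\,\mathrm{KL}(Q_i\|P_i).\tag{5}$$

### 5.2 Proof of Proposition 1

By Lemma 2, the removal of $i^*$ from a set $S$ of survivors has rate at least $D_S/|S|$. So the error has rate at least $V$. We have $0<V<\infty$ by (4) and Lemma 1(b).

Conversely, fix $t$ and a set $S\ni i^*$ of size $k\ge2$. Choose laws $Q_i\in\mathcal L$ with $c(Q_{i^*})>t$ and $c(Q_i)<t$ for $i\in S\setminus\{i^*\}$. Replace the law of the first $m_k$ samples of each arm $i\in S$ by $Q_i$.

Under the new law, with probability tending to one, $i^*$ looks worse than all other arms of $S$ at each of $m_K,\dots,m_k$. None of those arms can then be removed before $i^*$, so $i^*$ is removed by the end of phase $k$. Data processing bounds the rate of the original error by $k^{-1}\sum_{i\in S}\mathrm{KL}(Q_i\|P_i)$. Optimizing, using Lemma 1(b), gives $V$.

Finally, the estimator of [15] differs from $\hat c(m)$ by at most $|X_{[\lfloor m\beta\rfloor+1]}|/(m\beta)$, where $X_{[r]}$ is the $r$th largest sample. If this exceeds $\eta>0$, a fixed positive fraction of the samples exceed $\eta m\beta$ in absolute value. That event has infinite rate. Since $I^\pm$ are continuous, both halves of the proof also apply to that estimator. ∎

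### 5.3 Proof of Theorem 1

Let $\pi$ be never worse than CVaR-SR, and fix $\eta\in(0,1/2)$. In Steps 1–3, $\nu'=(Q_i)$ is an instance, and $V$ refers to a modification of it.

**Step 1: We may assume that every allocation satisfies $x_i\le\ell-\frac12+\eta$.**

Fix an arm $b$. Let $G$ be the event that $T_b>(\ell-\frac12+\eta)N$ and $b$ is not returned. Take $L>1$, and replace every $Q_i$ with $i\ne b$ by $Q_i^{e^{-L},M}$. Call the result $\nu$. For large $M$, its best arm is $b$.

By Lemmas 1(a) and 3(a), we can choose first $A$ and then $M$ so that $I_b^+(A)\ge KL$ and $I_i^-(A)\ge L-1$ for all $i\ne b$. Then $D_S\ge(|S|-1)(L-1)$ for all $S$, so $V\ge(L-1)/2$. Under $\nu$, the event $G$ is an error, and so has rate at least $(L-1)/2$.

On $G$, the modified arms are pulled at most $(\frac12-\eta)N+K$ times in total. Hence

$$\mathbb P_{\nu'}(G)\le e^{L((1/2-\eta)N+K)}\,\mathbb P_\nu(G).$$

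Under $\nu'$, the rate of $G$ is therefore at least $\eta L-\frac12$. As $L$ is arbitrary, it is infinite.

We may thus stop $\pi$ as soon as an arm exceeds $(\ell-\frac12+\eta)N$ pulls, and return that arm, without changing any exponent.

In Steps 2–4, $\nu'$ has pairwise distinct CVaRs, $a$ is its best arm, and $x$ is an allocation at $\nu'$.

**Step 2: $x_a\ge1/2$.**

Let $b$ be the second-best arm of $\nu'$. Choose $s>0$ so small that $\inf_t\{I_{Q_b}^+(t)+I_{Q_i}^-(t)\}\ge Ks$ for all $i\ne a,b$. Replace $Q_a$ by $Q_a^{e^{-s},M}$, so that $b$ becomes the best arm for large $M$.

Apply (4) and Lemma 3(a) at a point $t$ with $I_b^+(t)\ge s$. This gives $\liminf_MJ_a\ge s$. Every set other than $\{a,b\}$ has $D_S\ge Ks$, so $\liminf_MV\ge s/2$. Now (5) yields $s/2\le x_as$.

**Step 3: For every $b\ne a$, we have $\sum_{i\ne a,b}x_i\ge(K-2)\beta y_0$.**

Let $U$ be the set of arms other than $a$ and $b$. Fix $j\in U$ and a large $L$. Leave $a$ and $b$ unchanged, and put

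$$P_j=Q_j^{e^{-3L/\beta},\,-M},\qquad P_i=Q_i^{e^{-L},\,M}\quad(i\in U\setminus\{j\}).$$

For large $M$, the best arm is $j$. Choose $A$, independent of $M$, such that $I_j^+(A)\ge KL$ and $I_i^-(-A)\ge KL$ for all $i\ne j$.

Since $\mathrm{kl}(\beta,e^{-3L/\beta})\ge3L-\log2$, Lemma 3 gives, for large $M$ and all $t\in[-A,A]$,

$$I_j^+(t)\ge3(L-1),\qquad I_i^-(t)\ge L-1\quad(i\in U\setminus\{j\}).$$

A set $S\ni j$ contains at least $|S|-3$ arms of $U\setminus\{j\}$. Hence $D_S\ge|S|(L-1)$, and $V\ge L-1$. Apply (5), divide by $L$, and let $L\to\infty$ to obtain

$$\frac{3x_j}\beta+\sum_{i\in U\setminus\{j\}}x_i\ge1.$$

Summing over $j\in U$ gives $(3/\beta+K-3)\sum_{i\in U}x_i\ge K-2$, as claimed.

**Step 4: $x_b\le\Gamma/K$ for all $b\ne a$, and $x_a\le\Gamma/2+\eta$.**

Step 3 gives $x_a+x_b\le\gamma+\frac12$, so Step 2 gives $x_b\le\gamma$. For $x_a$ there are three cases.

- If $K\ge4$, then $x_a\le\gamma+\frac12\le2\gamma\le\Gamma/2$.
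- If $K=2$, Step 1 gives $x_a\le\frac12+\eta$.
- If $K=3$, then $\Gamma/2=\frac54-\frac\beta2$. Step 1 gives $x_a\le\frac56+\eta$, which suffices for $\beta\le\frac12$. Step 3 gives $x_a\le\frac43-\frac{2\beta}3$, which suffices for $\beta\ge\frac12$.

**Step 5: Conclusion.**

Let $\nu$ be any instance. The infimum defining $D_S$ is attained, since $t$ can be restricted to the range of the arms' CVaRs. Take $S$ and $t$ attaining $V$, and let $a\in S\setminus\{i^*\}$ minimize $I_a^-(t)$. Then

$$V\ge\frac1KI_{i^*}^+(t)+\frac12I_a^-(t).\tag{6}$$

If some suboptimal arm has CVaR below $t$, replace $a$ by a second-best arm and $t$ by its CVaR. This preserves (6). So we may assume that every suboptimal arm has CVaR at least $t$.

By Lemma 1(b), choose $Q_a,Q_{i^*}\in\mathcal L$ with $c(Q_a)<t<c(Q_{i^*})$, whose divergences from $P_a$ and $P_{i^*}$ are within $\eta$ of $I_a^-(t)$ and $I_{i^*}^+(t)$. Raise the CVaR of each other arm slightly, at divergence at most $\eta$, so that all CVaRs are distinct.

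The resulting instance has best arm $a$. By (5), Step 4 and (6),

$$\ell\,\mathcal E_\pi(\nu)\le\frac\Gamma KI_{i^*}^+(t)+\Big(\frac\Gamma2+\eta\Big)I_a^-(t)+\ell\eta\le\Gamma V+\eta\,(2V+\ell).$$

Let $\eta\to0$. ∎

### 5.4 Proof of Theorem 2

The following inequality lets us combine unequal amounts of evidence from different arms.

**Lemma 4 (*Fractional comparisons*).** Let $y>0$, and suppose that $0\le z_i\le y\le\sum_{l\ne i^*}z_l$ for all $i\ne i^*$. Then for every $t$,

$$yI_{i^*}^+(t)+\sum_{i\ne i^*}z_iI_i^-(t)\ge\Big(y+\sum_{i\ne i^*}z_i\Big)V.$$

*Proof.* We use systematic sampling [6]. Lay arcs of lengths $z_i$ end to end around a circle of length $y$. Let $S$ consist of $i^*$ and the arms whose arcs cover a uniformly random point. Then $|S|\ge2$ and $\mathbb P(i\in S)=z_i/y$. Take expectations in $I_{i^*}^+(t)+\sum_{i\in S\setminus\{i^*\}}I_i^-(t)\ge|S|V$. ∎

#### The algorithm is never worse

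By a union bound over the $K!$ labelings, we may treat the labels as fixed in advance. We need two observations.

First, if the screening test is passed, then (2), applied to the empirical law, gives

$$\hat c_i(m)\ge1\quad\text{for all }i\in O\text{ and }u\le m\le u/\beta.\tag{7}$$

Second, let $m=xN+O(1)$ with $0<x\le1$. There are at most $e^{mh(\tau)}$ subsets of $\{1,\dots,m\}$ of size $\lceil(1-\tau)m\rceil$. A union bound over them and Lemma 1(a) show that

$$\{\text{arm $i$ is low at }m\}\text{ has rate at least }(1-\tau)xI_i^-(1)-h(\tau).\tag{8}$$

Write $j=i^*$. We show that every kind of error has rate at least $V$.

Lemma 2 gives this if $j$ is removed as the worst survivor of a phase. It also gives this if $j\in\{1,2\}$ loses in line 4, where both arms have at least $m_2$ samples. In every other error, $j\in O$, the screening test is passed, and one of the following occurs:

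- **(i)** Line 4 is reached.
- **(ii)** Arm $j$ is removed in place of arm 2, in a phase $k\ge3$ with survivors $S$.
- **(iii)** Arm $j$ is removed in place of arm 1, in a phase $k\ge3$ with survivors $S$.

In (i) and (iii), line 2 was completed, so $\hat c_2(m_2)\le0$. In (ii), arm 2 is both protected and worst, so $\hat c_i(m_k)\le0$ for all $i\in S$.

**The case $c(P_j)\ge0$.** Here $I_j^+(0)=0$. Events (i) and (iii) have rate at least $I_2^-(0)/2\ge V$. Event (ii) has rate at least $k^{-1}\sum_{i\in S\setminus\{j\}}I_i^-(0)\ge V$.

**The case $c(P_j)<0$.** By (2), $q=P_j(X\ge0)<\beta$. Hoeffding's inequality shows that passing the screening test has rate at least $2\beta y(\alpha-\tau)^2\ge\Lambda$. This suffices if $V\le\Lambda$.

If $V>\Lambda$, then by (3) it suffices to show that each of (i)–(iii) has rate at least

$$(1+\xi)V-Kh(\tau).\tag{9}$$

*Events (i) and (ii).* We add independent contributions from all $K$ arms.

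- By (7), $\hat c_j(\lfloor u/\beta\rfloor)\ge1$. This contributes $yI_j^+(1)$.
- Two other arms each contribute at least $(1-\tau)y_0I_i^-(1)-h(\tau)$. In (i), they are arm 1, which is low at $u_0$, and arm 2, which has $\hat c_2(m_2)\le0$. In (ii), take any two survivors other than $j$. They have $\hat c_i(m_k)\le0$, and $m_k>u/\beta\ge yN$ by (7), because $\hat c_j(m_k)\le0$.
- The remaining $K-3$ arms are low at $u$. By (8), each contributes at least $(1-\tau)\beta y_0I_i^-(1)-h(\tau)$.

The coefficients of the terms $I_i^-(1)$ are at most $y$. Their sum is $(1-\tau)(1-y_0)\ge\frac12\ge y$. Moreover,

$$y+(1-\tau)(1-y_0)\ge1+2\xi-\tau\ge1+\xi.$$

Lemma 4 now gives (9).

*Event (iii).* Arm 1 is protected in phase $k$, so it is low at $m_k$ and $m_k<u_0$. Hence $1/k\le y_0$ and $m_k\le u/\beta$. Both arms 1 and 2 belong to $S$.

Put $U=S\setminus\{1,2,j\}$. By (7) and the removal rule, $\hat c_j(m_k)\ge1$ and $\hat c_j(m_k)\ge\hat c_i(m_k)$ for all $i\in U$. By Lemma 2, this contributes

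$$\frac1k\inf_{t\ge1}\Big\{I_j^+(t)+\sum_{i\in U}I_i^-(t)\Big\}.\tag{10}$$

The screening test makes a further contribution from arm $j$. Condition on the positions and values of the $r=\lceil\beta m_k\rceil$ largest of its first $m_k$ samples. These determine $\hat c_j(m_k)$. The other samples are i.i.d. from $P_j$ conditioned to lie below the $r$th largest value, so each is nonnegative with probability at most $q$.

The test requires $\lceil(1-\tau)u\rceil$ nonnegative samples among the first $u$, and at most $r$ of these are among the conditioned ones. Its conditional probability is thus at most $e^{uh(\tau)}q^{(1-\tau)u-r}$. Since $\beta\log(1/q)\ge I_j^+(0)$, this adds at least

$$\Big((1-\tau)y-\frac1k\Big)I_j^+(0)-h(\tau)\ge\xi I_j^+(0)-h(\tau).\tag{11}$$

Finally, arms 1 and 2 contribute at least

$$\frac{1-\tau}kI_1^-(1)-h(\tau)\qquad\text{and}\qquad\frac12I_2^-(0)\ge\frac1kI_2^-(1)+\xi I_2^-(0).\tag{12}$$

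Add (10)–(12), and use $I_i^-(1)\ge I_i^-(t)$ for $t\ge1$. The rate of (iii) is at least

$$(1-\tau)\frac{D_S}k+\xi\big(I_j^+(0)+I_2^-(0)\big)-2h(\tau)\ge(1-\tau+2\xi)V-2h(\tau).$$

This gives (9). Hence $\pi_\xi$ is never worse than CVaR-SR.

#### Instances with gain close to $\Gamma$

Let $P_2=\mathcal N(-1,\sigma^2)$, and let $P_3=\dots=P_K=R$, where

$$R=(1-\tau/4)\,\mathcal N(1/2,\sigma^2)+(\tau/4)\,\mathcal N(8/\tau,\sigma^2).$$

The mean of $R$ exceeds $2$. Fix $\sigma$ so small that $c(P_2)<0$, $P_2((-2,0))>1-\tau/2$ and $R([0,1])>1-\tau/2$. Let

$$P_1=(1-\theta)\,\mathcal N(-B,1)+\theta\,\mathcal N(M,1),\qquad\theta=e^{-\lambda M}/M.$$

We take $B$ large, then $\lambda>0$ small, and then let $M\to\infty$. In particular, $P_1(X\le-2)>1-\tau/2$.

Let $Z$ be standard normal. Lemma 1(a) with $v=-B$ gives

$$\liminf_MI_1^+(-2)\ge\lambda\beta(B-2)-\log\mathbb Ee^{\lambda Z^+}\ge\lambda\big(\beta(B-2)-1\big).\tag{13}$$

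Thus $c(P_1)<-2$, and arm 1 is the best arm.

Now change the weight $\theta$ in $P_1$ to $s=\beta(B+c(R))/(M+B)$. Apply (2) to an event of probability $\beta$ consisting of the second mixture component and a random part of the first. It shows that the new CVaR is at least $-B+s(M+B)/\beta=c(R)$. Taking $S$ to be the set of all arms and $t=c(R)$, we get

$$KV\le I_1^+(c(R))\le\mathrm{kl}(s,\theta)\le s\log\frac s\theta\ \longrightarrow\ \lambda\beta\big(B+c(R)\big).\tag{14}$$

Consider the event that Algorithm 1 assigns the labels as above, reaches line 4, and has $\hat c_2(m_2)>-2$. By Hoeffding's inequality, the Chernoff bound and Lemma 1(c), its complement has rate at least some $\kappa>0$. This $\kappa$ does not depend on $B$, $\lambda$ or $M$, because arm 1 enters only through the bound $P_1(X\le-2)>1-\tau/2$.

On this event, arm 1 receives $\gamma'N+O(1)$ pulls, where $\gamma'=\ell-\frac12-(K-2)\beta y$. An error then requires its empirical CVaR to exceed $-2$. Hence

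$$\ell\,\mathcal E_{\pi_\xi}\ge\min\{\kappa,\gamma'I_1^+(-2)\}.$$

Take $\lambda$ so small that $\gamma'\lambda\beta B\le\kappa$. By (13) and (14),

$$\liminf_M\frac{\mathcal E_{\pi_\xi}}{\mathcal E_{\rm SR}}\ge K\gamma'\,\frac{\beta(B-2)-1}{\beta(B+c(R))}.$$

As $B\to\infty$, the right side tends to $K\gamma'=\Gamma-2\xi\beta K(K-2)$.

The final assertion of the theorem follows from Theorem 1 on letting $\xi\to0$. For $K=2$, CVaR-SR itself attains $\Gamma=1$. ∎

### 5.5 Proof of Proposition 2

Assume $\rho>0$, and fix $\eta\in(0,1/2)$. For $j=K,\dots,2$ in turn, choose first $q_j<\beta$ and then $p_j>\beta$ sufficiently close to $\beta$. We can arrange that $s_j=\mathrm{kl}(p_j,q_j)$ satisfies

$$\mathrm{kl}(\beta,q_j)>(1-\eta)s_j,\qquad\mathrm{kl}(\beta,p_i)>Ks_j\quad(i>j).$$

Let $Q_1=\mathcal N(0,1)$. For $j\ge2$, let

$$Q_j=\mathcal N(d_j,1)^{p_j,-M_j},\qquad P_j=\mathcal N(d_j,1)^{q_j,-M_j}.$$

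Then $\mathrm{KL}(Q_j\|P_j)\le s_j$, and $c(Q_j)\ge d_j$ by (2). For $j=2,\dots,K$ in turn, Lemmas 1(a) and 3(b) allow the following choices, in this order:

1. $d_j>c(Q_{j-1})$ so large that $I_{Q_j}^-(t_i)\ge Ks_i$ for $2\le i<j$, whatever $M_j$ is;
2. $t_j'$ such that $I_{Q_i}^-(t_j')\ge s_j$ for all $i<j$;
3. $M_j$ such that $I_{P_j}^+(t_j')\ge(1-\eta)s_j$;
4. $t_j$ such that $I_{P_j}^+(t_j)\ge Ks_j$.

The instance $(Q_i)$ has strictly increasing CVaRs. Let $x$ be an allocation there.

Replacing $Q_j$ by $P_j$ makes $j$ the best arm. By (4), the new instance has $J_i\ge(1-\eta)s_j$ for $i<j$ and $J_i\ge Ks_j$ for $i>j$. So $V\ge(1-\eta)s_j/j$, and (5) gives $x_j\ge(1-\eta)\rho/j$.

The argument of Step 2 in Section 5.3 gives $x_1\ge\rho/2$. Summing, $\ell\ge(1-\eta)\rho\ell$. Let $\eta\to0$. ∎

### 5.6 Proof of Proposition 3

Define $I^\pm$, $D_S$, $J_i$ and $V$ using means. Then $I^\pm$ are the one-sided Cramér rate functions. Lemma 1(b,c) holds by Cramér's theorem and the same clipping argument, so Lemma 2 and Proposition 1 carry over. The Donsker–Varadhan inequality gives

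$$J_i\ge-\log\mathbb Ee^{\lambda(X_{i^*}-X_i)}\quad(\lambda>0),$$

where the $X_i$ are independent draws from the arms.

Let $(Q_i)$ have strictly increasing means, and let $x$ be an allocation there. Choose $\lambda_0,s>0$ such that $\mathbb Ee^{\lambda_0(X_j-X_i)}\le e^{-Ks}$ whenever $j<i$.

For $j\ge2$, replace $Q_j$ by $Q_j^{e^{-s},-M}$. As $M\to\infty$, arm $j$ becomes the best arm, and $\mathbb Ee^{\lambda X_j}$ tends to $e^{-s}$ times its old value for each $\lambda\in(0,\lambda_0]$. Taking $\lambda=\lambda_0$ gives $\liminf_MJ_i\ge Ks$ for $i>j$. Letting $\lambda\to0$ gives $\liminf_MJ_i\ge s$ for $i<j$. Thus (5) yields $x_j\ge1/j$.

Replacing $Q_1$ by $Q_1^{e^{-s},M}$ gives $x_1\ge1/2$ in the same way. These lower bounds sum to $\ell$, so they are all equalities.

Now let $\nu$ be any instance, let $S$ and $t$ attain $V$, and put $k=|S|$. Choose an instance with distinct means in which $i^*$ lies above $t$ and the rest of $S$ lies below $t$, with nearly minimal divergences from $\nu$. There $i^*$ has rank at least $k$, so $x_{i^*}\le1/k$.

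If $k=2$, then (5) gives $\ell\mathcal E_\pi(\nu)\le V$, since every $x_i\le1/2$. If $k\ge3$, then $I_{i^*}^+(t)\le kV$, and each other $i\in S$ satisfies $I_i^-(t)\le D_S-D_{S\setminus\{i\}}\le V$. In that case (5) gives $\ell\mathcal E_\pi(\nu)\le(1+\ell)V$. ∎

## 6 Concluding Remarks

We determined how far the error exponent of CVaR-SR can be improved on light-tailed instances. No fixed factor can be gained everywhere. With two arms, nothing can be gained without a loss elsewhere. With three or more arms, a gain without any loss is possible, and its supremum is $\Gamma$. These statements concern the limit of large budgets, and the extremal algorithm realizes its gain on specially constructed instances. Finding a practical never-worse algorithm with a large gain on common loss models remains open.
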